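\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\act}{\phi}
\newcommand{\dist}{\mathrm{Dist}}
\newcommand{\rank}{\mathrm{Rank}}

\title{A short proof of the unboundedness of basins of attraction of width bounded autoencoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \cite{BD}, Beise and Dias Da Cruz prove that all components of a basin of attraction of an autoencoder are unbounded, provided that the activation is continuous and increasing, no layer is wider than the input, and some weight matrix has rank below the input dimension. We give a short proof under the same hypotheses. It uses only that a curve leaving a set meets its boundary, and that a bounded sequence has a convergent subsequence. The companion statement of \cite{BD}, that the complement of a basin has no bounded component, is false as formulated there. We give a counterexample of depth two and prove the statement under either the rank condition or stability of the attractive point. Short proofs of the two remaining theorems of \cite{BD} are included.
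\end{abstract}

\section{Introduction}

A network serves as an \textit{associative memory} if a stored pattern can be recovered from a corrupted copy by iteration, as in the model of Hopfield \cite{Hop}. Radhakrishnan, Belkin and Uhler \cite{RBU} found experimentally that overparameterized autoencoders behave in this way, with the training examples as stored patterns. The inputs from which a given pattern is recovered form its \textit{basin of attraction}. Beise and Dias Da Cruz \cite{BD} showed that the architecture alone restricts the shape of these sets when no layer is wider than the input. Their work belongs to a line of research on level sets and decision regions of narrow networks \cite{HS,NMH,BDS,Joh}, continued recently in \cite{RL,CW}.

The main theorem of \cite{BD} says that a drop in rank makes every component of a basin unbounded. Its proof pushes a bounded set forward through the layers and keeps track of the boundary, which is delicate where the activation has flat pieces. We go in the opposite direction. After a small tilt of the activation, the layers before the drop in rank form a homeomorphism of the whole space, and we pull a single line back through them.

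This work contains the following.
\begin{itemize}
\item Theorem \ref{thm:main} is the main theorem of \cite{BD}, with unchanged hypotheses and conclusion. Its whole proof consists of Lemma \ref{lem:key} and the paragraph after it, and relies on no cited result.
\item Example \ref{ex:hole} shows that the second theorem of \cite{BD}, on the complement of a basin, needs an additional hypothesis. Theorem \ref{thm:compl} is a corrected version.
\item Theorems \ref{thm:path} and \ref{thm:max} are the path-connectivity theorem and the maximum principle of \cite{BD}. The first is obtained from a similar tilt, the second from Lemma \ref{lem:key}.
\end{itemize}

\subsection{Notation}
We use the notation of \cite{BD}. Thus $\Vert\cdot\Vert$ is the Euclidean norm, $U_r(x)$ is the open ball of radius $r$ about $x$, and $\dist(x,M)$ is the distance from $x$ to $M$. Interior, closure and boundary are written $D^\circ$, $\overline D$ and $\partial D$. Scalar functions act on vectors coordinate by coordinate, and \emph{increasing} is meant in the weak sense.

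Given weights $W_j\in\R^{n_j\times n_{j-1}}$, biases $b_j\in\R^{n_j}$ and an activation $\act:\R\to\R$, the \emph{network function} $F:\R^{n_0}\to\R^{n_L}$ is defined by $F_0(x):=x$ and
\[
F_j(x):=\act(W_jF_{j-1}(x)+b_j)\quad(1\le j<L),\qquad F(x):=W_LF_{L-1}(x)+b_L .
\]
Its \emph{width} is $\max\{n_1,\dots,n_L\}$ and its \emph{depth} is $L$. It is an \emph{autoencoder} if $n_L=n_0$. In that case $F^k$ is the $k$th iterate and $F^{-k}(M)$ is the inverse image of $M$ under $F^k$.

\begin{definition}\label{def:att}
Put $B(x^*):=\{x:F^k(x)\to x^*\text{ as }k\to\infty\}$. If this set contains an open neighborhood of $x^*$, then $x^*$ is an \textbf{attractive point} and $B(x^*)$ is its \textbf{basin of attraction}.
\end{definition}

This is the notion used in \cite{BD}. It does not include the following property.

\begin{definition}
A fixed point $x^*$ is \textbf{stable} if for every $r>0$ there is a $\delta>0$ such that $F^k(U_\delta(x^*))\subset U_r(x^*)$ for all $k\ge0$.
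\end{definition}

\section{Topology of basins of attraction}

\subsection{Unboundedness of basins and their complements}

\begin{theorem}[Beise and Dias Da Cruz]\label{thm:main}
Let $x^*$ be an attractive point of an autoencoder $F$ that has width at most $n_0$ and a continuous, increasing activation. If
\begin{equation}\label{rank}
\rank(W_j)<n_0\quad\text{for some }j\in\{1,\dots,L\},
\end{equation}
then all components of $B(x^*)$ are unbounded.
\end{theorem}

\begin{theorem}\label{thm:compl}
Let $x^*$ be an attractive point of an autoencoder $F$ that has width at most $n_0$ and a continuous, increasing activation. If \eqref{rank} holds, or if $x^*$ is stable, then all components of $\R^{n_0}\setminus B(x^*)$ are unbounded.
\end{theorem}

The only earlier proof of Theorem \ref{thm:main} that we know is the one in \cite{BD}. From it we keep the plan of using the first rank deficient matrix to find a boundary point with the same output as a given interior point. Making the activation injective by a perturbation is also a known device. Johnson \cite{Joh} uses it, together with inverse images of hyperplanes, for level sets of scalar networks. The homotopy $(1-\lambda)t+\lambda\act(t)$ is applied one layer at a time in \cite{BD} and \cite{RL}. Chu and Weinkove \cite[Section 5]{CW}, in proving lower bounds on the width, add a small linear term in all layers at once and use joint continuity in the parameter, as we do. What shortens the proof here is that the perturbed layers are also \emph{onto}. A whole line can therefore be pulled back, and only one equation has to pass to the limit.

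\begin{lemma}\label{lem:key}
Let $F:\R^{n_0}\to\R^{n_L}$ be a network function of width at most $n_0$ with a continuous, increasing activation, and assume \eqref{rank}. If $D\subset\R^{n_0}$ is bounded and open and $x\in D$, then $F(y)=F(x)$ for some $y\in\partial D$.
\end{lemma}

\begin{proof}
Let $W_{k+1}$ be the first matrix of rank less than $n_0$. By the width bound, $W_1,\dots,W_k$ are invertible $n_0\times n_0$ matrices, and $W_{k+1}v=0$ for some nonzero $v\in\R^{n_0}$. Let $G_\varepsilon$ be the map $F_k$ with $\act(t)$ replaced by $\act(t)+\varepsilon t$ (the identity if $k=0$).

For $\varepsilon>0$ the new activation is continuous, strictly increasing and unbounded in both directions, so $G_\varepsilon$ is a homeomorphism of $\R^{n_0}$ onto itself. The curve
\[
s\mapsto G_\varepsilon^{-1}\bigl(G_\varepsilon(x)+sv\bigr),\qquad s\ge0,
\]
starts at $x$, and it is unbounded because its image under $G_\varepsilon$ is. Hence it meets $\partial D$ in a point $y_\varepsilon$, and
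\[
W_{k+1}G_\varepsilon(y_\varepsilon)=W_{k+1}G_\varepsilon(x).
\]
As $\partial D$ is compact, $y_\varepsilon\to y\in\partial D$ along some sequence $\varepsilon\to0$. The map $(\varepsilon,z)\mapsto G_\varepsilon(z)$ is a composition of continuous maps and $G_0=F_k$. So $W_{k+1}F_k(y)=W_{k+1}F_k(x)$, which gives $F(y)=F(x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The basin is open, since it equals $\bigcup_k F^{-k}(U)$ for any open neighborhood $U\subset B(x^*)$ of $x^*$. So each of its components $C$ is open and satisfies $\partial C\cap B(x^*)=\emptyset$. If $C$ were bounded, Lemma \ref{lem:key} would give $x\in C$ and $y\in\partial C$ with $F(y)=F(x)$. Then $F^k(y)=F^k(x)\to x^*$, so $y\in B(x^*)$, a contradiction.
\end{proof}

The complement of a basin is closed, and its components need not be isolated from one another. For Theorem \ref{thm:compl} we therefore use a standard fact of general topology, the theorem of \v{S}ura-Bura \cite[Appendix to Chapter 13]{Rem}: every compact component of a locally compact Hausdorff space lies in a compact open subset of that space. It has the following consequence.
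\begin{quote}
(S) Every bounded component $C$ of a closed set $A\subset\R^n$ lies in a bounded open set $D\subset\R^n$ with $\partial D\cap A=\emptyset$.
\end{quote}
Indeed, take a compact, relatively open $K\subset A$ containing $C$. Since $A\setminus K$ is closed, $D:=\{z:\dist(z,K)<\rho\}$ works for small $\rho>0$.

\begin{proof}[Proof of Theorem \ref{thm:compl}]
Suppose that $x$ lies in a bounded component of $\R^{n_0}\setminus B(x^*)$. By (S), $x$ lies in a bounded open set $D$ with $\partial D\subset B(x^*)$. If \eqref{rank} holds, Lemma \ref{lem:key} gives $F(x)\in F(\partial D)$, so $x\in B(x^*)$, a contradiction.

Now let $x^*$ be stable. Choose $r$ with $U_r(x^*)\subset B(x^*)$, and a corresponding $\delta$. The open sets $F^{-k}(U_\delta(x^*))$ cover the compact set $\partial D$, so for some $m\ge1$ those with $k\le m$ suffice. By stability, $F^m(\partial D)\subset U_r(x^*)$. Put $u:=F^m(x)-x^*$. After merging consecutive affine maps, $z\mapsto u^T(F^m(z)-x^*)$ is a scalar network function of width at most $n_0$. Theorem \ref{thm:max} below, which depends only on Lemma \ref{lem:key}, gives a $y\in\partial D$ with
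\[
\Vert u\Vert^2\le u^T(F^m(y)-x^*)\le\Vert u\Vert\,\Vert F^m(y)-x^*\Vert .
\]
Hence $\Vert u\Vert<r$. So $F^m(x)\in B(x^*)$ and again $x\in B(x^*)$, a contradiction.
\end{proof}

In \cite[Section 2.1]{BD} the conclusion of Theorem \ref{thm:compl} is asserted with neither \eqref{rank} nor stability assumed. The next example refutes that assertion. It is modelled on the textbook flow $\dot r=r(1-r)$, $\dot\theta=\sin^2(\theta/2)$, which has an unstable equilibrium attracting every point but the origin. See \cite{Ath} for unstable attractors in general.

\begin{example}\label{ex:hole}
Let $\act(t):=\max\{-1,\min\{1,t\}\}$ be the HardTanh function, and put
\[
F:=\act\circ\alpha,\qquad \alpha(s,t):=(2s-2t+1,\ 2s+2t).
\]
This is an autoencoder on $\R^2$ of width two and depth two, whose last layer is the identity. It fixes $x^*:=(1,1)$ and $p:=(-1/5,2/5)$. We claim that
\[
B(x^*)=\R^2\setminus\{p\}.
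\]
In particular, $x^*$ is an isolated fixed point, it is attractive, and the complement of its basin is a single point.

Let $x\ne p$ and $Q:=[-1,1]^2$. Then $F(\R^2)\subset Q$, and $F(z)=\alpha(z)$ whenever $F(z)\in Q^\circ$. Since $\Vert\alpha(z)-p\Vert=\sqrt8\,\Vert z-p\Vert$, the points $F^k(x)$, $k\ge1$, cannot all lie in $Q^\circ$. So the orbit of $x$ reaches an edge of $Q$. For $t\in[-1,1]$ the edges behave as follows.
\begin{enumerate}
\item Right edge: $F(1,t)=(1,\act(2+2t))$. The second coordinate is nonnegative, so $F^2(1,t)=x^*$.
\item Bottom edge: $F(t,-1)=(1,\act(2t-2))$ lies on the right edge.
\item Left edge: $F(-1,t)=(\act(-1-2t),\act(2t-2))$. For $t\le0$ this lies on the bottom edge. For $t>0$ it has the form $(-1,t')$ with $t'\le0$.
\item Top edge: $F(t,1)=(\act(2t-1),\act(2t+2))$. For $t\le0$ this lies on the left edge. For $0<t<1$ it equals $(2t-1,1)$, so $1-t$ doubles at each step until $t\le0$.
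\end{enumerate}
Thus the orbit of $x$ arrives at $x^*$ after finitely many steps, which proves the claim.
\end{example}

The step of \cite{BD} that fails here is the passage from $\partial D\subset B(x^*)$ to $F^k(\partial D)\subset U_r(x^*)$ for large $k$. It requires uniform convergence on $\partial D$, whereas Definition \ref{def:att} provides only pointwise convergence.

\subsection{Path-connectivity of basins}

\begin{theorem}[Beise and Dias Da Cruz]\label{thm:path}
Let $x^*$ be an attractive point of an autoencoder whose weight matrices are square and invertible and whose activation is increasing and surjective. Then $B(x^*)$ is path-connected.
\end{theorem}

As in \cite{NMH,BD}, the point is that inverse images under each layer preserve path-connectivity of open sets. In \cite{BD} this is shown by subdividing a path and lifting it to a polygon. A bounded tilt, like the one Johnson \cite{Joh} applies to ReLU, avoids the subdivision. Note that an increasing surjection of $\R$ is continuous.

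\begin{lemma}\label{lem:path}
If $\act:\R\to\R$ is increasing and surjective, and $D\subset\R^n$ is open and path-connected, then $\act^{-1}(D)$ is open and path-connected.
\end{lemma}

\begin{proof}
Openness follows from continuity. Given $x_1,x_2\in\act^{-1}(D)$, join $\act(x_1)$ to $\act(x_2)$ by a path in $D$. Choose $r>0$ such that the $2r$-neighborhood of the path lies in $D$, and let $V$ be its $r$-neighborhood, which is path-connected. For small $\varepsilon>0$, the homeomorphism $\psi:=\act+\varepsilon\arctan$ of $\R^n$ satisfies $\Vert\psi(z)-\act(z)\Vert<r$ for all $z$. So $\psi^{-1}(V)$ is a path-connected subset of $\act^{-1}(D)$ that contains $x_1$ and $x_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:path}]
We conclude as in \cite{BD}. Take a ball $U_r(x^*)\subset B(x^*)$. By Lemma \ref{lem:path} and the invertibility of the affine maps, each set $F^{-k}(U_r(x^*))$ is a path-connected subset of $B(x^*)$. Any two points of $B(x^*)$ lie in it once $k$ is large.
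\end{proof}

\subsection{Discussion}

Basins defined along a subsequence of the iterates are also considered in \cite{BD}. They are inverse images under $F$, so the following remark extends Theorem \ref{thm:main} to them.

\begin{remark}
For $F$ as in Lemma \ref{lem:key} and an arbitrary set $M\subset\R^{n_L}$, all components of $F^{-1}(M)$ are unbounded. Otherwise some $x$ would lie in a bounded component of the closed set $F^{-1}(\{F(x)\})$, and (S) would give a set $D$ contradicting Lemma \ref{lem:key}.
\end{remark}

We next compare our arguments with the earlier ones.
\begin{enumerate}
\item The proof of Theorem \ref{thm:main} in \cite{BD} rests on the inclusion $\partial\act(D)\subset\act(\partial D)$ for bounded sets $D$. This is established by following a sequence of points along a homotopy and estimating their distances to the moving boundary. It is then propagated through the layers, and only afterwards is the kernel used. Our proof needs neither the inclusion nor its propagation, because it never considers the boundary of an image.
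\item The related results on level sets \cite{Joh} and decision regions \cite{BDS} pad and perturb the weight matrices, estimate the resulting error layer by layer, and use that continuous injections of $\R^{n_0}$ into itself have open image. The obstructions in \cite{RL} use linking numbers, and hence degree theory. None of these tools enters Lemma \ref{lem:key}.
\item A fixed point at which $F$ is differentiable, with a Jacobian of spectral radius below one, is stable. This is the criterion for attractors used in \cite{RBU}, so Example \ref{ex:hole} does not affect the conclusions of \cite{BD} for attractors that satisfy it.
\end{enumerate}

\section{A maximum principle in the bounded width setting}

Scalar networks of width at most $n_0$ are not universal approximators \cite{HS,Joh}. In \cite{BD} this is explained by a maximum principle, which also follows from Lemma \ref{lem:key}.

\begin{theorem}[Beise and Dias Da Cruz]\label{thm:max}
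Let $F:\R^{n_0}\to\R$ be a network function of width at most $n_0$ with a continuous, increasing activation. For every nonempty bounded $D\subset\R^{n_0}$, the maximum of $F$ over $\overline D$ is attained on $\partial D$.
\end{theorem}

\begin{proof}
If $n_0=1$, then $F$ is a composition of monotone functions, so the maximum is attained at $\inf D$ or $\sup D$. If $n_0\ge2$, then $\rank(W_L)\le1<n_0$, and Lemma \ref{lem:key} gives $F(D^\circ)\subset F(\partial(D^\circ))\subset F(\partial D)$.
\end{proof}

\section{Conclusion}

A width bounded network with a continuous, increasing activation and a drop in rank takes, on the boundary of a bounded open set, every value that it takes inside. This is proved by tilting the activation and pulling back one line, and the main theorem of Beise and Dias Da Cruz follows at once. The same fact gives their maximum principle. It also gives their statement on complements of basins when the rank drops or the attractive point is stable. If neither condition holds, that statement can fail.

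\end{document}
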